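\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\va}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{\textbf{Optimal Expressive Power of Neural Networks\\ on Sparse Vectors and Manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the worst-case uniform error with which a ReLU network with $m$ neurons approximates a $1$-Lipschitz function of structured inputs. For the $k$-sparse vectors in $[-1,1]^d$ we determine this error up to universal constant factors, for all $k$, $d$ and $m$. It is of order $dk^{-1/2}(m^3+dm^2)^{-1/k}$ whenever this quantity is at most $1$. For a closed connected $k$-dimensional submanifold of $\R^d$ of volume $V$ and large $m$, the error is of order $\sqrt{k}\,V^{1/k}m^{-3/k}$, and neither the upper bound nor its range of validity involves $d$. We obtain the same exponent on general sets of low dimension. The best previous bounds, expressed in the number of neurons, have exponent $2/k$. For manifolds and general sets, the proof replaces a single nearly isometric embedding by a sequence of random projections, each of which handles half of the remaining inputs.
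\end{abstract}

\section{Introduction}

A basic question about neural networks is how many neurons are needed to approximate a function to a given accuracy. For Lipschitz functions on a cube in $\R^d$ the number is exponential in $d$. Many inputs of interest, however, are sparse or lie on a manifold of dimension $k\ll d$, and one expects such structure to reduce the cost.

Cai, Li, Sun and Wang \cite{CLSW} confirmed this by using the restricted isometry property (RIP) of random matrices. Their main theorem states that, for large $m$, a $1$-Lipschitz function on the $k$-sparse vectors in $[-1,1]^d$ is approximated by a ReLU network with $m$ neurons with uniform error
\begin{equation}\label{eq:old}
Ck^{3/2}\log(d/k)\,m^{-c/(k\log(d/k))}.
\end{equation}
They also proved an analogue for manifolds. Stronger bounds have since been obtained in terms of the width $W$ and the depth $L$. Shen, Yang and Zhang \cite{SYZ22} proved the rate $(W^2L^2\log W)^{-1/k}$ on a $k$-dimensional cube. Nagler and Langer \cite{NL} proved the rate $(WL)^{-2/k}$ on sets of Minkowski dimension $k$, for $L$ at most polynomial in $W$ and with constants depending on $d$. For $m=WL$ neurons these results give $m^{-2/k}$, up to a logarithm.

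In this paper we show that the optimal exponent is $3/k$, and we find the factor in front of it. For $k$-sparse inputs the optimal error is, up to universal constants,
\begin{equation}\label{eq:new}
\frac{d}{\sqrt k}\,\big(m^3+dm^2\big)^{-1/k}
\end{equation}
whenever this is at most $1$. Theorem \ref{thm:sparse} gives a two-sided formula for all $k$, $d$ and $m$. For a manifold of volume $V$ the optimal error for large $m$ is $\sqrt k\,V^{1/k}m^{-3/k}$, again up to universal constants (Theorem \ref{thm:manifold}). For any connected compact set and $m\ge d$, it is the smallest radius at which $m^3$ balls cover the set, up to a factor depending only on the doubling constant (Theorem \ref{thm:doubling}). To our knowledge the exponent $3/k$ has not been established before, even for a cube.

The exponent has a simple origin. A few layers of width $m$ can select one of $m^2$ stored numbers, and $m$ layers of bounded width can read $m$ bits from that number. Both devices are known, and together they give access to $m^3$ bits with $O(m)$ neurons. Most of our work goes into avoiding logarithmic losses and obtaining the correct dependence on $k$ and $d$. For sparse inputs with $m<d$, this requires storing the function in the weights of the first layer. For manifolds, a single RIP matrix has too many rows for our purpose. We use instead a sequence of projections to dimension $O(k)$, each satisfying a weak, H\"older-type form of RIP on half of what remains of the manifold.

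Section \ref{sec:rp} contains the results on random projections. Section \ref{sec:nn} develops the network constructions, discusses the earlier work on which they rest, and proves the approximation theorems. We consider expressive power only, and do not address training.

\section{Random Projections and a Weak Restricted Isometry Property}\label{sec:rp}

Throughout, $C$ and $c$ are positive universal constants that may change from one occurrence to the next, while $C_0,C_1,C_2,\Lambda\ge1$ are fixed universal constants. We write $a\asymp b$ if $cb\le a\le Cb$, and the constants in $O(\cdot)$ are universal. The norm $\|\cdot\|$ is Euclidean, $B(x,r)$ is a closed ball, and $\omega_k$ is the volume of the unit ball of $\R^k$. Recall that $\omega_k^{1/k}\asymp k^{-1/2}$.

\subsection{Covering Numbers and Doubling Sets}

Let $K\subset\R^d$ be nonempty and compact. We denote by $\cN(K,r)$ the least number of balls of radius $r$, centered in $K$, that cover $K$. A set is \emph{$r$-separated} if its pairwise distances exceed $r$. A maximal $r$-separated subset of $K$ has at least $\cN(K,r)$ points, and a $2r$-separated subset has at most $\cN(K,r)$ points.

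Let $\kappa\ge1$ and $0<\tau\le\infty$. We say that $K$ is \emph{$\kappa$-doubling up to scale $\tau$} if, for all $x\in K$ and all finite $r\in(0,\tau]$, the set $K\cap B(x,r)$ is covered by at most $2^\kappa$ balls of radius $r/2$ centered in $K$. When $\tau=\infty$ we just say that $K$ is $\kappa$-doubling. By a comparison of volumes, every compact subset of $\R^d$ is $3d$-doubling.

\begin{lem}\label{lem:conn}
If $K$ is connected, $r>0$ and $\lambda\ge1$, then $\cN(K,\lambda r)\le\max\{1,\,12\,\cN(K,r)/\lambda\}$.
\end{lem}

\begin{proof}
We may assume that $\lambda>12$ and that a maximal $\lambda r$-separated set $Y\subset K$ has at least two points. For each $y\in Y$ and each integer $0\le i\le\lambda/12$, connectedness provides a point of $K$ at distance $3ir$ from $y$. All these points together are $2r$-separated. Hence $|Y|\lambda/12\le\cN(K,r)$.
\end{proof}

\subsection{Random Projections Satisfy a Weak RIP}

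The RIP asks that all distances in $K$ be preserved up to a constant factor. For manifolds, the number of rows in the known theorems depends on the volume and the condition number as well as on $k$ \cite{BW,EW}. We ask for less: distances may be distorted polynomially, distances below a fixed scale are ignored, and one of the two points must lie in a given small ball. The next theorem is a variant of the nearest-neighbor-preserving embeddings of Indyk and Naor \cite{IN} and of the projections with H\"older inverse of Hunt and Kaloshin \cite{HK}.

\begin{thm}\label{thm:rip}
Let $K\subset\R^d$ be $\kappa$-doubling up to scale $\tau\ge2$, with $\cN(K,1)\le\tau^\kappa$. Let $n=\lceil8\kappa\rceil$, and let $A\in\R^{n\times d}$ have independent Gaussian entries of mean $0$ and variance $1/n$. Then for each $p\in K$, with probability at least $1/2$, the inequalities
\begin{equation}\label{eq:rip}
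1+\|A(x-y)\|\le\Lambda(1+\|x-y\|)^2,\qquad
1+\|x-y\|\le\Lambda(1+\|A(x-y)\|)^2
\end{equation}
hold for all $x\in K\cap B(p,2)$ and all $y\in K$.
\end{thm}

\begin{proof}
For a unit vector $e$, the variable $n\|Ae\|^2$ is chi-squared with $n$ degrees of freedom. Its moments and the bound on the Gaussian density give
\begin{equation}\label{eq:gauss}
\big(\mathbb E\|Ae\|^s\big)^{1/s}\le\sqrt{1+s/n}\quad(s\ge2),\qquad
\mathbb P(\|Ae\|\le t)\le(Ct)^n\quad(t>0).
\end{equation}

Let $X\subset K$ be a maximal $2$-separated set containing $p$. Then $|X\cap B(p,2^j)|\le2^{\kappa j}$ for every integer $j\ge0$. If $2^j\le\tau$, this follows by applying the doubling property $j$ times. Otherwise it follows from $|X|\le\cN(K,1)\le\tau^\kappa$. Grouping the points $a\in X$ with $2^j<\|a-p\|\le2^{j+1}$, we obtain
\begin{equation}\label{eq:sum}
\sum_{a\in X}(1+\|a-p\|)^{-n/4}\le1+\sum_{j\ge1}2^{\kappa(j+1)-2\kappa j}\le3.
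\end{equation}

For $a\in X$ put $\rho_a=\sup\{\|A(y-a)\|:y\in K\cap B(a,2)\}$. Repeated doubling gives a tree of balls with root $B(a,2)$, whose $i$-th generation has at most $2^{\kappa i}$ balls of radius $2^{1-i}$. Each center in that generation is within $6\cdot2^{-i}$ of the center of its parent, and every point of $K\cap B(a,2)$ is the limit of the centers along a branch. Let $\xi_i$ be the maximum of $\|Av\|$ over the differences $v$ between a center in generation $i$ and its parent. Then $\rho_a\le\sum_{i\ge1}\xi_i$, and by \eqref{eq:gauss},
\[
\|\rho_a\|_{L^n}\le\sum_{i\ge1}\|\xi_i\|_{L^{ni}}\le\sum_{i\ge1}2^{\kappa/n}\cdot6\cdot2^{-i}\sqrt{1+i}\le C.
\]

Write $s_a=\|a-p\|$ and $\lambda_a=b(1+s_a)^{1/4}$, where $b$ is a large universal constant. By Markov's inequality and \eqref{eq:gauss}, the event
\[
\rho_a\le\lambda_a,\qquad s_a/\lambda_a\le\|A(a-p)\|\le\lambda_as_a
\]
fails with probability at most $3(C/\lambda_a)^n$. By \eqref{eq:sum}, it holds for all $a\in X$ with probability at least $1-9(C/b)^n\ge1/2$. Suppose that it does. Given $y\in K$, choose $a\in X$ with $\|y-a\|\le2$. Then
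\[
s_a/\lambda_a-\lambda_a\le\|A(y-p)\|\le\lambda_a(1+s_a).
\]
The right side is at most $b(1+s_a)^2$. The left side is at least $\sqrt{s_a}$ once $s_a$ exceeds a universal constant. Since $s_a$ differs from $\|y-p\|$ by at most $2$, this proves \eqref{eq:rip} for $x=p$. In particular $\|A(x-p)\|\le C$ for $x\in K\cap B(p,2)$. Replacing $p$ by such an $x$ therefore changes $1+\|p-y\|$ and $1+\|A(p-y)\|$ by bounded factors, and \eqref{eq:rip} follows after enlarging $\Lambda$.
\end{proof}

\begin{cor}\label{cor:cascade}
Let $K$ and $n$ be as in Theorem \ref{thm:rip}, and let $N\ge\cN(K,1)$. There are sets $K_i$ with union $K$ and matrices $A_i\in\R^{n\times d}$, $0\le i\le\log_2N$, with the following properties. Each $K_i$ is a union of at most $2^{-i}N$ sets of the form $K\cap B(p,2)$, and $A_i$ satisfies \eqref{eq:rip} for all $x\in K_i$ and all $y\in K$.
\end{cor}

\begin{proof}
Cover $K$ by at most $N$ sets $K\cap B(p,2)$ with $p\in K$. By Theorem \ref{thm:rip} and averaging, some matrix $A_0$ works for at least half of them. Let $K_0$ be their union, and repeat with the remaining sets of the cover. The theorem is applied each time to the original set $K$.
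\end{proof}

\subsection{Smooth Manifolds Are Doubling}

Let $\cM\subset\R^d$ be a compact smooth $k$-dimensional submanifold without boundary, of volume $V$ and reach $\tau$. Thus $1/\tau$ is the condition number used in \cite{BW,CLSW}. Put $\nu=V/(\omega_k\tau^k)$. The following estimates are standard.

\begin{lem}\label{lem:manifold}
The manifold $\cM$ is $5k$-doubling up to scale $\tau/8$. Moreover $\nu\ge8^{-k}$, and
\[
\nu\Big(\frac{\tau}{2r}\Big)^k\le\cN(\cM,r)\le\nu\Big(\frac{4\tau}{r}\Big)^k\qquad(0<r\le\tau/4).
\]
\end{lem}

\begin{proof}
We first check that
\begin{equation}\label{eq:vol}
2^{-k}\omega_kr^k\le\operatorname{vol}(\cM\cap B(x,r))\le2^k\omega_kr^k\qquad(x\in\cM,\ r\le\tau/4).
\end{equation}
By \cite[Lemma 5.3]{NSW}, the volume is at least $(1-r^2/4\tau^2)^{k/2}\omega_kr^k$. For the upper bound we use two inequalities for the tangent spaces $T_y$, from \cite[Theorem 4.18]{Fed} and \cite{BLW} respectively:
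\[
\operatorname{dist}(y'-y,T_y)\le\frac{\|y'-y\|^2}{2\tau},\qquad
\sin\frac{\angle(T_x,T_y)}2\le\frac{\|x-y\|}{2\tau}.
\]
For $y,y'\in\cM\cap B(x,r)$ they give $\operatorname{dist}(y'-y,T_x)\le(2r/\tau)\|y'-y\|\le\|y'-y\|/2$. So the orthogonal projection of $\cM\cap B(x,r)$ to $T_x$ has a $2$-Lipschitz inverse, which proves \eqref{eq:vol}.

The balls of radius $r/4$ around an $r/2$-separated subset of $\cM\cap B(x,r)$ are disjoint and lie in $B(x,5r/4)$. For $r\le\tau/8$ there are thus at most $20^k\le2^{5k}$ of them, which gives the doubling property. The bound on $\nu$ is \eqref{eq:vol} with $r=\tau/4$. The bounds on $\cN(\cM,r)$ follow by applying \eqref{eq:vol} to a cover, and to the balls of radius $r/2$ around a maximal $r$-separated set.
\end{proof}

\section{Optimal Expressive Power of Neural Networks}\label{sec:nn}

\subsection{Fully-Connected Networks and Elementary Operations}\label{sec:ops}

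We use the model of \cite{CLSW}. A network is a map
\[
W^{(L+1)}\circ\sigma\circ W^{(L)}\circ\cdots\circ\sigma\circ W^{(1)},
\]
where the $W^{(l)}$ are affine and $\sigma(t)=\max\{t,0\}$ acts on each coordinate. Its number of neurons is the sum of the widths of the $L$ hidden layers. Let $F_m^d$ be the set of functions $\R^d\to\R$ given by networks with at most $m$ neurons. The quantity we study is
\[
E_m(K)=\sup_{f}\ \inf_{g\in F_m^d}\ \sup_{x\in K}|f(x)-g(x)|,
\]
where $f$ ranges over the functions $K\to\R$ that are $1$-Lipschitz for the Euclidean distance. For a general Lipschitz function, the upper bounds are multiplied by its Lipschitz constant.

Affine maps cost no neurons, and the numbers of neurons add under composition. Each of the following operations takes one layer and at most four neurons.
\begin{itemize}
\item Passing a number to the next layer, or taking an absolute value, or the maximum or minimum of two numbers.
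\item The \emph{test} $\one[t\ge0]=\sigma(t/\gamma+1)-\sigma(t/\gamma)$, provided that $t$ avoids a known interval $(-\gamma,0)$.
\item The \emph{product} $bt=\sigma(t-B(1-b))-\sigma(-t-B(1-b))$ of $b\in\{0,1\}$ and $t\in[-B,B]$.
\end{itemize}
Our inputs range over bounded sets, so a suitable $B$ always exists. In particular, integers can be compared with $O(1)$ neurons, and one of $s$ numbers can be selected by its indicator with $O(s)$ neurons.

\begin{lem}\label{lem:comb}
Let $g_i\in F^d_{m_i}$ for $1\le i\le S$. Then $\max_ig_i$ is a network with $O(S^2+\sum_im_i)$ neurons. If $S$ is odd, the median of the $g_i$ is a network with $O(S^2+S\max_im_i)$ neurons.
\end{lem}

\begin{proof}
Order the networks by their depths $L_1\le\dots\le L_S$, where $L_i\le m_i$. For the maximum, extend $g_i$ to depth $L_i+i$ and run the networks side by side. They finish in distinct layers, so a running maximum takes $O(1)$ further neurons per layer. For the median, extend all networks to depth $L_S$ and sort their outputs by $S$ rounds of odd--even transpositions.
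\end{proof}

A network cannot round every real number, because it is continuous. We handle this with the median device of Lu, Shen, Yang and Zhang \cite{LSYZ}, using linearly many copies as in \cite{Siegel,Nagler}. For odd $S$ put
\[
\gamma=\frac1{S+1},\qquad\theta_\ell=\ell\gamma\quad(1\le\ell\le S).
\]
Call $t\in\R$ \emph{$\ell$-regular} if the fractional part of $t+\theta_\ell$ is at most $1-\gamma$. Zero is $\ell$-regular for every $\ell$, and any $t$ fails to be $\ell$-regular for at most one $\ell$. For $\ell$-regular $t$, all tests $\one[t+\theta_\ell\ge a]$ with $a\in\Z$ are available. If also $0\le t+\theta_\ell<2^J$, repeated testing and subtraction yields the binary digits of $\lfloor t+\theta_\ell\rfloor$ from the top down. Any fixed linear combination of these digits is thus computed with $O(J)$ neurons.

\subsection{Expressive Power and Storage Capacity}\label{sec:store}

Yarotsky \cite{Yar} showed that deep networks approximate Lipschitz functions at twice the classical exponent in the number of weights. He stored the increments of the function in the digits of the weights, and read them by the bit extraction of Bartlett, Maiorov and Meir \cite{BMM}. Shen, Yang and Zhang \cite{SYZ20,SYZ22} extended this to arbitrary width and depth, and Nagler \cite{Nagler} recently obtained their rate for all smoothness classes with bounded weights. For low-dimensional inputs, the logarithm in the exponent of \eqref{eq:old} is absent from the results of \cite{CJLZ,SH,NI}, and the strongest result we know is that of Nagler and Langer \cite{NL} quoted in the introduction.

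We begin with the usual lower bound by VC dimension. From now on we write
\[
\Gamma=m^2(m+d).
\]

\begin{lem}\label{lem:lower}
If $K\subset\R^d$ is compact and $\cN(K,r)>C_0\Gamma$, then $E_m(K)\ge r/2$.
\end{lem}

\begin{proof}
Bartlett, Harvey, Liaw and Mehrabian \cite{BHLM} proved that the signs of the functions computed by a ReLU architecture on a directed acyclic graph, with $P$ parameters and $U$ units, form a class of VC dimension $O(PU)$. Take $m$ hidden units and a linear output unit, each connected to all inputs and all earlier units. This architecture realizes all of $F_m^d$, and it has $U=m+1$ and $P\le(m+1)(m+d+1)$. So $F_m^d$ shatters no set of more than $C_0\Gamma$ points.

By assumption, $K$ has an $r$-separated subset with more than $C_0\Gamma$ points. Every assignment of the values $\pm r/2$ to these points is $1$-Lipschitz, and extends to a $1$-Lipschitz function on $K$ by McShane's theorem \cite{McS}. If $E_m(K)<r/2$, the subset is shattered, a contradiction.
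\end{proof}

For the upper bounds we store functions in tables. A \emph{table} consists of integer keys $z_1<\dots<z_T$ and integer values $v_1,\dots,v_T$. Its \emph{step function} and its \emph{length} are
\begin{align*}
\phi(z)&=v_1+\sum_{t<T}(v_{t+1}-v_t)\,\one[z\ge z_{t+1}],\\
H&=1+\sum_{t<T}\Big(\log_2(1+z_{t+1}-z_t)+\log_2(1+|v_{t+1}-v_t|)\Big).
\end{align*}
Thus $\phi(z_t)=v_t$, and every summand in $H$ is at least $1$.

The next two lemmas follow a known plan: cut the table into blocks, select a block, and decode it. This plan is used by Vardi, Yehudai and Shamir \cite{VYS} and in \cite{NL,YY}. The selection of one of $h^2$ numbers by $O(h)$ neurons appears in \cite{YSJ,SYZ20}, and the coding of gaps in Siegel \cite{Siegel}. We give the selector and the decoder different widths and balance their numbers of neurons. The same bookkeeping applied to the network of \cite{YY} would also yield a cube root, with logarithmic losses. In addition, our decoder works when the stored number arrives multiplied by a variable factor $s$.

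\begin{lem}\label{lem:decoder}
For $h,B\ge1$ there is a network $D:\R^3\to\R$ with $O(h)$ neurons with the following property. Every table of length at most $h$ has a \emph{word} $w\in[0,1)$ such that
\[
D(s,\,sw,\,z-z_1)=\phi(z)-v_1
\]
for all $s\in[1/B,1]$ and all integers $z$ with $|z-z_1|\le B$.
\end{lem}

\begin{proof}
Consider three integer registers $(y,\rho,v)$, initially $(z-z_1,0,0)$, and five instructions:
\begin{gather*}
0:\ \rho\leftarrow2\rho,\qquad1:\ \rho\leftarrow2\rho+1,\qquad2:\ \rho\leftarrow2\rho-1,\\
3:\ (y,\rho)\leftarrow(y-\rho,\,0),\qquad4:\ (v,\rho)\leftarrow(v+\rho\one[y\ge0],\,0).
\end{gather*}
Starting from $\rho=0$, the first three instructions load any integer $a$ into $\rho$ in $\lceil\log_2(1+|a|)\rceil$ steps. For $t=1,\dots,T-1$, load $z_{t+1}-z_t$, execute instruction $3$, load $v_{t+1}-v_t$, and execute instruction $4$. This program has at most $5h$ steps and ends with $v=\phi(z)-v_1$. Pad it with instruction $0$ to a sequence $a_1,\dots,a_P$ with $P=\lceil5h\rceil$, and set $w=\sum_ia_i5^{-i}$.

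The four tests $\one[5sw-as\ge0]$, $a=1,\dots,4$, determine $a_1$. They are available because their arguments lie in $s5^{-P}\Z$ and $s\ge1/B$. Using products with the resulting bits, we execute instruction $a_1$ and replace $sw$ by $5sw-a_1s$. The latter is $s$ times the word of the remaining program. The registers are bounded by $B+P2^P$. So one step takes $O(1)$ neurons, with weights that do not depend on the table, and $D$ consists of $P$ such steps.
\end{proof}

\begin{lem}\label{lem:table}
On any finite set of integers, the step function of a table of length $H$ is computed exactly by a network with $O(H^{1/3})$ neurons.
\end{lem}

\begin{proof}
Let all inputs and keys lie in $[-B,B]$, with $B$ a positive integer, and put $h=\lceil H^{1/3}\rceil$. From left to right, cut the table into maximal consecutive subtables of length at most $2h$. For each subtable but the last, its summands in $H$ and the next summand total more than $h$. Hence there are at most $1+H/h\le(h+1)^2$ subtables.

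Index them lexicographically by pairs $(a,b)\in\{0,\dots,h\}^2$. Let $t_{a,b}$ be the first key of subtable $(a,b)$, except that $t_{0,0}=-B$, and $t_{a,b}=B+1$ for unused pairs. Put $t_{h+1,0}=B+1$ and $t_{a,h+1}=t_{a+1,0}$. On input $z$ compute
\[
\alpha_a=\one[t_{a,0}\le z<t_{a+1,0}],\qquad\text{and then}\qquad
\beta_b=\one\Big[\sum_a\alpha_at_{a,b}\le z<\sum_a\alpha_at_{a,b+1}\Big].
\]
For any fixed array $(y_{a,b})$, the sum $\sum_b\beta_b\big(\sum_a\alpha_ay_{a,b}\big)$ takes $h+1$ products, and it equals $y_{a,b}$ for the pair with $t_{a,b}\le z<t_{a,b+1}$. With $O(h)$ neurons we thus retrieve the first key, the first value and the word of that subtable. Its step function agrees with $\phi$ at $z$, and Lemma \ref{lem:decoder} with $s=1$ evaluates it.
\end{proof}

\subsection{Optimal Expressive Power for Functions with Sparse Inputs}

Let $\Sigma_k^d$ be the set of vectors in $[-1,1]^d$ with at most $k$ nonzero coordinates.

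\begin{thm}\label{thm:sparse}
For all integers $1\le k\le d$ and $m\ge1$, with $\Gamma=m^2(m+d)$,
\begin{equation}\label{eq:sparse}
E_m(\Sigma_k^d)\asymp\min\Big\{\sqrt k,\ \min_{1\le j\le k}\Big(\sqrt{k-j}+\frac d{\sqrt k}\,\Gamma^{-1/j}\Big)\Big\}.
\end{equation}
In particular $E_m(\Sigma_k^d)\le Cdk^{-1/2}\,\Gamma^{-1/k}\le Cdk^{-1/2}m^{-3/k}$ always, and $E_m(\Sigma_k^d)\asymp dk^{-1/2}\,\Gamma^{-1/k}$ whenever the right side is at most $1$.
\end{thm}

\begin{rem}
For $k\ge3$ and $\va\le c$, the least number of neurons that guarantees accuracy $\va$ therefore lies between $(cd/(\sqrt k\,\va))^{k/3}$ and $(Cd/(\sqrt k\,\va))^{k/3}$. For fixed $k$ and $\va$ this is of order $d^{k/3}$, whereas the number supplied by \eqref{eq:old} grows faster than any power of $d$. The terms with $j<k$ in \eqref{eq:sparse} describe coarse accuracies, at which it pays to ignore $k-j$ of the nonzero coordinates.
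\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
The last sentence of the theorem follows from \eqref{eq:sparse}, since every term other than the one with $j=k$ is at least $1$.

\medskip\noindent\emph{Step 1: the lower bound.}
Let $r>2E_m(\Sigma_k^d)$. We show that the right side of \eqref{eq:sparse} is at most $Cr$, and we may assume $r<\sqrt k/4$. By Lemma \ref{lem:lower}, at most $C_0\Gamma$ balls of radius $r$ cover $\Sigma_k^d$.

Fix $k$ disjoint blocks of $b=\lfloor d/k\rfloor\ge d/(2k)$ coordinates. Draw a random point of $\Sigma_k^d$ by choosing, in each block, a uniform position and a uniform value in $[1/2,1]$, all independently. Consider two such points at distance at most $2r$. Each block in which their positions differ contributes at least $1/2$ to the squared distance. So the positions agree in at least $j=k-\lfloor8r^2\rfloor\ge k/2$ blocks. Also, since the values are positive, the two vectors of values in $\R^k$ are within distance $2r$. A ball of radius $r$ therefore has probability at most $\binom kjb^{-j}\cdot2^k\omega_k(2r)^k$. Using $r\le\sqrt k$ and $j\le k\le2j$, we get
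\[
1\le C_0\Gamma\,b^{-j}C^k(r/\sqrt k)^k\le\Gamma\Big(\frac{Cr}{b\sqrt k}\Big)^j.
\]
Thus $dk^{-1/2}\,\Gamma^{-1/j}\le Cr$. Since also $\sqrt{k-j}\le\sqrt8\,r$, the lower bound follows.

\medskip\noindent\emph{Step 2: quantization.}
Let $f$ be $1$-Lipschitz on $\Sigma_k^d$. After subtracting a constant, $f(0)=0$. Fix integers $q\ge1$ and $j\in[k/2,k]$. For a shift $\theta_\ell$ as in Section \ref{sec:ops}, put $Q(t)=\lfloor qt+\theta_\ell\rfloor$, and apply $Q$ to vectors coordinatewise. For $|t|\le1$ we have $|Q(t)|\le q$ and $|t-Q(t)/q|\le1/q$. Moreover, $Q(t)\ne0$ implies $|t|\ge\gamma/q$.

For integer vectors $u$ with $u/q\in\Sigma_k^d$, let $v(u)=\lfloor qf(u/q)\rfloor$. Then $v(0)=0$ and $|v(u)|\le\sqrt k\,q+1$, and $v$ changes by at most $1$ when one coordinate of $u$ changes by $1$. Let $u(x)$ be obtained from $Q(x)$ by setting all but its first $j$ nonzero coordinates to zero. Then $\|x-u(x)/q\|\le\sqrt{k-j}+\sqrt k/q$, so
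\begin{equation}\label{eq:quant}
|f(x)-v(u(x))/q|\le\sqrt{k-j}+2\sqrt k/q\qquad(x\in\Sigma_k^d).
\end{equation}
We shall build one network for each $\ell\le S$ so that, for every $x$, more than half of these networks output the corresponding $v(u(x))/q$. Their median then approximates $f$ on all of $\Sigma_k^d$ with the error in \eqref{eq:quant}.

\medskip\noindent\emph{Step 3: a construction with at most $C^j\big(d+(dq/j)^{j/3}\big)$ neurons.}
Take $S=2k+1$. For each $x\in\Sigma_k^d$ there are at least $k+1$ values of $\ell$ for which all $qx_i$ are $\ell$-regular. We describe the $\ell$-th network on such inputs. In bounded depth and with $O(dj)$ neurons, compute
\[
b_i=\one[Q(x_i)\ne0],\qquad\chi_{i,a}=b_i\,\one[b_1+\dots+b_i=a],\qquad y_a=\sum_i\chi_{i,a}x_i
\]
for $1\le i\le d$ and $1\le a\le j$. If $i_1<\dots<i_h$ is the support of $u(x)$, then $y_a=x_{i_a}$ for $a\le h$, and $y_a=0$ for $a>h$. The integer
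\[
\varrho=h+(j+1)\sum_{a\le h}\binom{i_a-1}{a}
\]
is a linear function of the $\chi_{i,a}$. It determines the support, because the sum is the rank of the support among the $h$-element sets in colexicographic order. Furthermore $0\le\varrho<R$, where $R=(j+1)\max_{h\le j}\binom dh\le(j+1)(ed/j)^j$. With $O(j\log(2q))$ more neurons, compute the key
\[
z=(2q+1)^j\varrho+\sum_{a=1}^j\big(Q(y_a)+q\big)(2q+1)^{a-1}.
\]

Define a table whose keys are all integers $0\le z<Z=R(2q+1)^j$. Write $z=(2q+1)^j\varrho+\sum_a(\eta_a+q)(2q+1)^{a-1}$ with $|\eta_a|\le q$. If $\varrho$ encodes a support $i_1<\dots<i_h$, assign the value $v(\sum_{a\le h}\eta_ae_{i_a})$, where the $e_i$ are the standard basis vectors. Otherwise assign $0$. At the key computed from $x$, the value is $v(u(x))$.

The values at $z$ and $z+1$ differ by at most $1$ unless $2q+1$ divides $z+1$, and then they differ by at most $2\sqrt k\,q+2$. So the table has length $O(kZ)$, which is at most $(Cdq/j)^j$. Lemmas \ref{lem:table} and \ref{lem:comb} now give the claimed number of neurons, since $k\le2j$ and $\log(2q)\le C(dq/j)^{j/3}$.

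\medskip\noindent\emph{Step 4: for $j=k\le2$, a construction with $O\big(\sqrt{(dq)^k/d}\,\big)$ neurons.}
Here $u(x)=Q(x)$. We may have fewer neurons than coordinates, and we store the words of Lemma \ref{lem:decoder} in the first layer. Each table passed to that lemma in this step is preceded by an entry with key $-q-1$ and value $0$, so that $z_1$ and $v_1$ are known.

Let $k=1$ and $S=3$. Write $x=te_i$, so that $t$ is the sum of the coordinates of $x$, and suppose that $qt$ is $\ell$-regular. Split $\{-q,\dots,q\}$ into $O(\sqrt q)$ intervals $I$ of size $O(\sqrt q)$. The table $u\mapsto v(ue_i)$, $u\in I$, has length $O(\sqrt q)$. Let $w_{i,I}$ be its word. The first layer computes $t$ and the $O(\sqrt q)$ linear forms
\[
\sum_{i'}w_{i',I}\,x_{i'}=t\,w_{i,I}.
\]
In bounded depth, select the form for which $Q(t)\in I$, and discard the others. Then compute $Q(t)$ with $O(\log(2q))$ neurons. If $Q(t)\ne0$, then $|t|\ge\gamma/q$, and $D(|t|,|tw_{i,I}|,Q(t)+q+1)=v(Q(x))$. Multiplying by $\one[Q(t)\ne0]$ makes the output correct also when $Q(t)=0$. This uses $O(\sqrt q)$ neurons.

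Now let $k=2$ and $S=7$. By adding coordinates on which $f$ does not depend, we may assume that $d=p^2$ for a prime $p\ge7$. This increases $d$ by at most a constant factor. Identify the coordinates with the pairs $(\xi,\eta)\in\mathbb F_p^2$. In the $\ell$-th network, give $(\xi,\eta)$ the \emph{row} $a=\xi+\ell\eta$ and the \emph{column} $b=\eta$, both viewed in $\{0,\dots,p-1\}$, and index the coordinates by $(a,b)$. Two coordinates share a row for at most one $\ell$. So for each $x$ there are at least four $\ell$ for which all $qx_{a,b}$ are $\ell$-regular and no row contains two nonzero entries. Consider such an $\ell$.

The first layer computes $\sum_bx_{a,b}$ and $\sum_bb\,x_{a,b}$ for each row $a$. Call a row \emph{active} if $Q(\sum_bx_{a,b})\ne0$. As in Step 3, compute the indicators of the first and the second active row. Suppose that the $\iota$-th active row exists, has index $a_\iota$, and has its nonzero entry $s_\iota$ in column $b_\iota$. Selection gives $a_\iota$, $s_\iota$ and $s_\iota b_\iota$. Parallel tests then give
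\[
u_\iota=Q(s_\iota),\qquad b_\iota=\sum_{b=1}^{p-1}\one\big[\,|s_\iota b_\iota|-b|s_\iota|\ge0\,\big],
\]
where the last tests are available because $|s_\iota|\ge\gamma/q$. All this takes bounded depth and $O(p+q)$ neurons.

If no row is active, the desired output is $0$. If exactly one is active, it is $v(u_1e_{a_1,b_1})$. We read this from a table of length $O(p^2q)$ at the key $(2q+1)(pa_1+b_1)+u_1$, using Lemma \ref{lem:table}.

If two rows are active, then $x=s_1e_{a_1,b_1}+s_2e_{a_2,b_2}$ with $a_1<a_2$. For each $(a,b,a',u')$ with $a<a'$ and $|u'|\le q$, the table
\[
(2q+1)b'+u\ \longmapsto\ v(ue_{a,b}+u'e_{a',b'})\qquad(0\le b'<p,\ |u|\le q)
\]
has length $O(pq)$. Let $w_{a,b,a',u'}$ be its word. The first layer also computes the $O(pq)$ linear forms
\[
\lambda_{a',u'}(x)=\sum_{a<a'}\sum_bw_{a,b,a',u'}\,x_{a,b}.
\]
Carry them through the boundedly many layers above, and select the one with $(a',u')=(a_2,u_2)$. Row $a_2$ does not contribute to this form, so it equals $s_1w_{a_1,b_1,a_2,u_2}$. Lemma \ref{lem:decoder}, with $s=|s_1|$ and $z=(2q+1)b_2+u_1$, now gives $v(Q(x))$.

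Finally, multiply the outputs of the last two cases by the indicators of these cases, and add them. The total is $O(pq)=O(q\sqrt d)$ neurons, as claimed. For both $k=1$ and $k=2$, the median costs only a constant factor.

\medskip\noindent\emph{Step 5: the upper bound.}
The zero network has error at most $\sqrt k$. This accounts for the term $\sqrt k$ in \eqref{eq:sparse} and for the terms with $j\le2k/3$. Let $j>2k/3$, so that either $j\ge3$ or $j=k\le2$. Put
\[
q=\Big\lfloor\frac{j\,\Gamma^{1/j}}{C_1d}\Big\rfloor.
\]
If $q=0$, then $dk^{-1/2}\,\Gamma^{-1/j}\ge c\sqrt k$, and the zero network suffices again. Otherwise let $G=(dq/j)^j$, so that $C_1^jG\le\Gamma$.

If $d\le jG^{1/3}$, which is always the case when $j\ge3$, Step 3 uses $m'\le C^jG^{1/3}$ neurons. If $d>jG^{1/3}$, then $j=k\le2$, and Step 4 uses $m'\le C\sqrt{G/d}\le Cd$ neurons. In both cases $(m')^2(m'+d)\le C^jG$, with $C$ independent of $C_1$. Taking $C_1\ge C$ gives $(m')^2(m'+d)\le\Gamma$, that is, $m'\le m$. By \eqref{eq:quant}, the error is at most
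\[
\sqrt{k-j}+\frac{4C_1\sqrt k\,d}{j}\,\Gamma^{-1/j}\le\sqrt{k-j}+\frac{6C_1d}{\sqrt k}\,\Gamma^{-1/j}.\qedhere
\]
\end{proof}

\subsection{Optimal Expressive Power for Functions on Manifolds and Doubling Sets}

\begin{thm}\label{thm:manifold}
Let $\cM\subset\R^d$ be a compact connected smooth $k$-dimensional submanifold without boundary, of volume $V$ and reach $\tau$, and let $\nu=V/(\omega_k\tau^k)$. There are universal constants $c,C>0$ such that, if $m^3\ge C^k\nu^2$, then
\[
c\sqrt k\,\Big(\frac V{m^2(m+d)}\Big)^{1/k}\le E_m(\cM)\le C\sqrt k\,\Big(\frac V{m^3}\Big)^{1/k}.
\]
If also $m\ge d$, then $E_m(\cM)\asymp\sqrt k\,V^{1/k}m^{-3/k}$.
\end{thm}

The exponent does not require smoothness. For $T\ge1$ let $r_T(K)=\inf\{r>0:\cN(K,r)\le T\}$.

\begin{thm}\label{thm:doubling}
Let $K\subset\R^d$ be compact and $\kappa$-doubling, and let $m\ge1$.
\begin{enumerate}
\item[(i)] If $k\ge1$ and $R>0$ are real numbers such that $\cN(K,r)\le(R/r)^k$ for $0<r\le R$, then
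\[
E_m(K)\le C^{1+\kappa/k}R\,m^{-3/k}.
\]
\item[(ii)] If $K$ is connected, then $E_m(K)\le C^\kappa r_{m^3}(K)$. If also $m\ge d$, then $E_m(K)\ge c\,r_{m^3}(K)$.
\end{enumerate}
\end{thm}

The upper bounds in both theorems follow from one proposition.

\begin{prop}\label{prop:main}
Let $K\subset\R^d$ be compact and $\kappa$-doubling up to scale $\tau_0\le\infty$. Let $\va$ and $N$ be positive numbers with $\va\le\tau_0/2$ and $N\le(\tau_0/\va)^\kappa$, and suppose that
\begin{equation}\label{eq:cover}
\cN(K,2^j\va)\le\max\{1,2^{-j}N\}\qquad(j=0,1,2,\dots).
\end{equation}
If $m^3\ge C_2^\kappa N$, then $E_m(K)\le C\va$.
\end{prop}

\begin{proof}
If $N<1$, then $K$ lies in one ball of radius $\va$, and constant functions suffice. So let $N\ge1$, and rescale so that $\va=1$. By \eqref{eq:cover}, $\diam K\le4N$. Let $f$ be $1$-Lipschitz on $K$. Take $n$, $K_i$ and $A_i$ from Corollary \ref{cor:cascade}, and discard any empty $K_i$. We construct networks $g_i$ with
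\begin{equation}\label{eq:minorant}
g_i\le f+4\Lambda\ \text{ on }K,\qquad g_i\ge f-4\Lambda\ \text{ on }K_i.
\end{equation}
Then $\max_ig_i$ is within $4\Lambda$ of $f$ on $K$. Fix $i$ and write $A=A_i$.

\medskip\noindent\emph{Keys and cells.}
By \eqref{eq:rip}, $\diam(AK)\le CN^2$. Hence some translate $P$ of the map $\sqrt nA$ sends $K$ into $[0,2^J-1]^n$, for an integer $1\le J\le C\log(2nN)$. Take $S=2n+1$ shifts. For each $x\in K$ there are at least $n+1$ values of $\ell$ for which all coordinates of $P(x)$ are $\ell$-regular.

Fix $\ell$. Write $\lfloor P(x)_a+\theta_\ell\rfloor=\sum_{l<J}b_{a,l}(x)2^l$ in binary, and interleave the digits in the usual Morton order:
\[
z(x)=\sum_{a=1}^n\sum_{l=0}^{J-1}b_{a,l}(x)\,2^{nl+a-1}.
\]
A network with $O(nJ)$ neurons computes $z(x)$ whenever all coordinates of $P(x)$ are $\ell$-regular. A \emph{cell of level $l$} is a level set in $K$ of $\lfloor z(x)/2^{nl}\rfloor$. These cells are the preimages under $P$ of the cubes of a grid of side $2^l$. So two points in one such cell satisfy $\|A(x-y)\|\le2^l$. Conversely, a subset of $K$ whose image under $A$ has diameter $O(2^l)$ meets at most $C^n$ cells of level $l$. Indeed, the corresponding cubes lie in a ball of radius $O(\sqrt n\,2^l)$, whose volume is at most $(C2^l)^n$.

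Let $T_l$ be the number of cells of level $l$ that meet $K_i$. Each of the at most $2^{-i}N$ sets that make up $K_i$ has an image of diameter at most $25\Lambda$. Hence $T_l\le T_0\le C^n2^{-i}N$. Next, cover $K$ by balls of radius $2^{\lfloor l/2\rfloor}$ according to \eqref{eq:cover}. By \eqref{eq:rip}, the part of $K_i$ in one of these balls has an image of diameter at most $9\Lambda2^l$. Hence $T_l\le C^n\max\{1,2^{-\lfloor l/2\rfloor}N\}$. Since $\min\{a,\max\{1,b\}\}\le1+\sqrt{ab}$, the two bounds give
\begin{equation}\label{eq:cells}
T_l\le C^n\big(1+2^{-i/2-l/4}N\big),\qquad\sum_{l<J}T_l\le C^n\big(J+2^{-i/2}N\big).
\end{equation}

\medskip\noindent\emph{Tables.}
Let $z_1<\dots<z_T$ be the values of $z$ on $K_i$. Choose $x_t\in K_i$ with $z(x_t)=z_t$, and put $v_t=\lfloor f(x_t)\rfloor$. For $t<T$, let $l_t\in\{1,\dots,J\}$ be the least level at which $x_t$ and $x_{t+1}$ share a cell. Then $z_{t+1}-z_t<2^{nl_t}$, and by \eqref{eq:rip},
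\[
|v_{t+1}-v_t|\le1+\|x_{t+1}-x_t\|\le\Lambda(1+2^{l_t})^2.
\]
Only the logarithm of this bound enters the length of a table, which is why the weak RIP is enough. Cells correspond to intervals of keys, so exactly $T_l-1$ indices $t$ have $l_t>l$. Thus $\sum_tl_t\le\sum_{l<J}T_l$. By \eqref{eq:cells}, the two tables $z_t\mapsto v_t$ and $z_t\mapsto z_t$ have length at most
\[
1+Cn\sum_tl_t\le C^n\big(J+2^{-i/2}N\big).
\]
Let $\phi$ and $\psi$ be their step functions, and define
\[
g_{i,\ell}(x)=\phi(z(x))-\diam(K)\,\big|z(x)-\psi(z(x))\big|\qquad(x\in K).
\]

Suppose that $z(x)=z_t$ for some $t$, as is always the case for $x\in K_i$. Then $g_{i,\ell}(x)=v_t$ and $\|A(x-x_t)\|\le1$. Since $x_t\in K_i$, \eqref{eq:rip} gives $|g_{i,\ell}(x)-f(x)|\le1+\|x-x_t\|\le4\Lambda$. If $z(x)$ is not a key, then $|z(x)-\psi(z(x))|\ge1$, so $g_{i,\ell}(x)\le\max_Kf-\diam K\le f(x)$. Thus $g_{i,\ell}$ satisfies \eqref{eq:minorant}.

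\medskip\noindent\emph{Counting neurons.}
By Lemma \ref{lem:table}, a network with at most $C^n(J+2^{-i/6}N^{1/3})$ neurons computes $g_{i,\ell}(x)$ whenever all coordinates of $P(x)$ are $\ell$-regular. Let $g_i$ be the median of these $2n+1$ networks. At each $x\in K$ a majority of them are correct, so $g_i$ satisfies \eqref{eq:minorant}. By Lemma \ref{lem:comb}, $g_i$ obeys the same bound on the number of neurons, with a larger $C$. There are at most $1+\log_2N$ indices $i$, and the factors $2^{-i/6}$ are summable. By Lemma \ref{lem:comb} again, $\max_ig_i$ has at most
\[
C^n\big(\log^2(2N)+N^{1/3}\big)\le(C_2^\kappa N)^{1/3}
\]
neurons, provided that $C_2$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:manifold}]
By Lemma \ref{lem:manifold}, we may take $\kappa=5k$ and $\tau_0=\tau/8$. Put $N=m^3C_2^{-5k}$ and $\beta=12\cdot32^k\nu\ge4^k$, and define $\va$ by
\[
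N=12\,\nu\,(4\tau/\va)^k=\beta\,(\tau_0/\va)^k.
\]
If the constant in the hypothesis $m^3\ge C^k\nu^2$ is large enough, then $N\ge\beta^2$. Hence $(\tau_0/\va)^k\ge\sqrt N\ge4^k$, which gives $\va\le\tau_0/4$ and $N\le(\tau_0/\va)^\kappa$. Lemma \ref{lem:manifold} gives $\cN(\cM,\va)\le N/12$, and Lemma \ref{lem:conn} then gives \eqref{eq:cover}. By Proposition \ref{prop:main},
\[
E_m(\cM)\le C\va\le C\Big(\frac{12V}{\omega_kN}\Big)^{1/k}\le C\sqrt k\,\Big(\frac V{m^3}\Big)^{1/k}.
\]

For the lower bound let $r=\frac\tau2\big(\nu/(2C_0\Gamma)\big)^{1/k}\asymp\sqrt k\,(V/\Gamma)^{1/k}$. The hypothesis and the bound $\nu\ge8^{-k}$ give $\Gamma\ge2^k\nu$, so $r\le\tau/4$. By Lemma \ref{lem:manifold}, $\cN(\cM,r)\ge2C_0\Gamma$, and Lemma \ref{lem:lower} gives $E_m(\cM)\ge r/2$. Finally, $\Gamma\le2m^3$ when $m\ge d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:doubling}]
We apply Proposition \ref{prop:main} with $\tau_0=\infty$ and $N=m^3C_2^{-\kappa}$. In case (i), \eqref{eq:cover} holds with $\va=RN^{-1/k}$, because $k\ge1$ and $\cN(K,R)=1$. In case (ii), Lemma \ref{lem:conn} shows that \eqref{eq:cover} holds with $\va=12C_2^\kappa r$ for any $r>r_{m^3}(K)$. This proves both upper bounds.

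If $m\ge d$ and $r>2E_m(K)$, then $\cN(K,r)\le2C_0m^3$ by Lemma \ref{lem:lower}. For connected $K$, Lemma \ref{lem:conn} gives $\cN(K,24C_0r)\le m^3$. Hence $r_{m^3}(K)\le48C_0E_m(K)$.
\end{proof}

\begin{rem}
Layers of unequal width are necessary. An architecture with $P$ parameters and $L$ layers has VC dimension $O(PL\log P)$ \cite{BHLM}. If $d$ is fixed and all hidden layers have the same width, this is at most a constant times $m^2\log m$. By the argument of Lemma \ref{lem:lower}, the error of such an architecture on $\Sigma_k^d$ or $\cM$ is at least of order $(m^2\log m)^{-1/k}$. Our theorems are therefore consistent with the optimality statements of \cite{SYZ22,NL,Nagler}, which concern width and depth.
\end{rem}

\begin{rem}
As in \cite{CLSW}, we count neurons and place no restriction on the weights. The weights in Lemma \ref{lem:decoder} are large and must be specified with high precision. We make no claim about numerical stability, or about optimality in the number of weights.
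\end{rem}

\end{document}
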